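# Unsupervised transfer learning to many small target sites under general conditional shift

Claude

*Autonomous unpublished manuscript*

## Abstract

General conditional shift (GCS) lets all class-conditional densities change by a common unknown factor. Unlike label shift, it is not preserved when target domains are pooled. We ask how large a homogeneous target domain has to be. Suppose that $T$ sites each satisfy GCS, with their own shift functions and class proportions, and that each supplies $m$ unlabelled observations. We assume bounded source likelihood ratios, bounded target-to-source density ratios, and information at least $\delta^2$ per observation about the class proportions. With three or more classes, the information matrices must also have bounded condition number. For a known source and $\delta$ below a constant, the minimax error for the pooled class proportions is of order

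$$
\exp\Big\{-\Theta\Big(\delta\sqrt{m\min(m,\log T)}\Big)\Big\}+T^{-1/2}.
$$

The same holds for the excess risk over a fixed, sufficiently rich VC class of classifiers. Thus no finite site size guarantees identification. Yet sites of size $m\gg\delta^{-1}$ suffice when there are enough of them, although averaging estimated proportions requires $m\gtrsim\delta^{-2}$. The upper bounds rest on nearly unbiased surrogate labels, which need no estimate of any shift function and tolerate an estimated source.

## 1 Introduction

A target population is often spread over many clinics, regions or days. Each such site has its own class proportions and its own way of collecting features, and each may contribute only a few observations. Under label shift this heterogeneity is harmless, since a mixture of label-shifted targets is again label-shifted. Lang and Liu (2025) relaxed label shift to general conditional shift (GCS) and studied a single homogeneous target. A mixture of GCS targets, however, need not satisfy GCS. This paper determines how many observations must share a site for transfer to remain possible.

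### 1.1 Problem statement

Let $X\in\mathcal X=[0,1]^d$ be a feature vector and $Y\in[k]=\{1,\dots,k\}$ a label, with $k\ge2$. The source law $P$ has class-conditional densities $p_1,\dots,p_k$ with respect to some dominating measure. A *site* is another law $Q$ of $(X,Y)$.

**Assumption 1 (GCS at every site).** Each site has class proportions $\pi$ and class-conditional densities $hp_1,\dots,hp_k$, where $h\ge0$ and $\int hp_l=1$ for all $l$. Both $\pi$ and $h$ depend on the site.

Sites are drawn from an unknown population $\mathbb W$, and only their features are observed:

$$
Q_1,\dots,Q_T\overset{iid}{\sim}\mathbb W,\qquad X_{t1},\dots,X_{tm}\mid Q_t\overset{iid}{\sim}(Q_t)_X. \tag{1}
$$

We know which observations share a site. The pooled target is $\bar Q=\int Q\,d\mathbb W$. We want to estimate its class proportions $\bar\pi$, and to classify a new individual drawn from $\bar Q$. No smoothness is imposed on $h$, and its dependence on $\pi$ across sites is arbitrary.

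### 1.2 Our contributions

Our bounds assume bounded likelihood and density ratios, and site information at least $\delta^2$. For $k\ge3$ they also assume a bounded condition number (Assumption 2).

1. We show that the pseudo maximum likelihood estimator (PMLE) can be inconsistent on pooled data. Averaging site-level estimates that lie in the simplex can fail unless $m\gtrsim\delta^{-2}$.

2. We construct surrogate labels whose bias is $e^{-cm\delta}$ when the source is known, and we quantify the trade-off between their bias and variance.

3. For a known source and small $\delta$, we find the minimax rate jointly in $(m,T,\delta)$, up to the constant in the exponent. Uniform consistency is possible exactly when $T$, $m\delta$ and $m\delta^2\log T$ all diverge. The threshold for the rate $T^{-1/2}$ is $m\asymp\delta^{-2}\log T$.

### 1.3 Related works

GCS is the invariant density ratio model of Tasche (2014, 2017), and a constrained case of factorizable joint shift (He et al., 2022; Tasche, 2026). The PMLE goes back to Saerens et al. (2002), and Lang and Liu (2025) analyse it with a deep network estimate of the source. These results concern one target domain. Under label shift, varying proportions can be handled through an estimate that is unbiased from a single observation (Lipton et al., 2018; Wu et al., 2021). Our lower bound shows that GCS admits no such estimate from any fixed number of observations.

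Model (1) is an incidental parameter problem (Neyman and Scott, 1948). Bonhomme et al. (2024) remove bias to any chosen order, for incidental parameters of bounded dimension that admit convergent preliminary estimates. Beyhum et al. (2026) obtain exponentially decaying bias for average effects in nonlinear panels, and Davezies et al. (2021) use Chebyshev approximation in the fixed-effects logit model. Closest to our Example 1, Lee and Weidner (2021) bound treatment effects in small strata using polynomials in an unknown propensity score. In our problem the incidental parameter $h$ is an arbitrary function, and a site may contain far too little information to estimate its own $\pi$.

The scales $m$ and $\sqrt{m\log T}$ are familiar from binomial mixtures (Tian et al., 2017; Vinayak et al., 2019; Lee and Kennedy, 2026). Our lower bound applies the moment-matching method of Lepski et al. (1999) and Cai and Low (2011) to a binomial submodel. The main new step is the upper bound, which shows that the whole nonparametric model is no harder than this submodel. It combines Barvinok's (2016) interpolation method with a polynomial rescaling of the score and a dimension-free variance bound. Minimizing an empirical risk built from debiased labels follows Natarajan et al. (2013).

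### 1.4 Organization

Section 2 explains what pooling destroys and specifies the model. Section 3 constructs the estimator and the classifier. Section 4 gives their error bounds and the minimax rates, and Section 5 concludes. All proofs are in the supplementary material that follows it.

## 2 Identifiability and the nonparametric setting

### 2.1 Notation

We identify $\theta\in\mathbb C^{k-1}$ with $(\theta_1,\dots,\theta_k)$, where $\theta_k=1-\sum_{l<k}\theta_l$. Let $\Pi$ be the probability simplex, $\theta^\circ=(1/k,\dots,1/k)$ its centre, and $\mathbf d=(1,-1,0,\dots,0)\in\mathbb R^k$. Put

$$
u_l=\frac{p_l}{\sum_jp_j},\qquad v=(u_l-u_k)_{l<k},\qquad \langle\theta,u\rangle=\sum_{l\le k}\theta_lu_l=u_k+\theta^\top v .
$$

At any site, the posterior $\eta_{Q,l}(x)=Q(Y=l\mid X=x)$ and the proportions $\pi$ satisfy

$$
\eta_{Q,l}(x)=\frac{\pi_lu_l(x)}{\langle\pi,u(x)\rangle},\qquad \mathbb E_Q\frac{v(X)}{\langle\pi,u(X)\rangle}=0. \tag{2}
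$$

The second identity holds because its $l$-th coordinate equals $\int h(p_l-p_k)$. The PMLE maximizes $\sum_i\log\langle\theta,u(X_i)\rangle$ over $\Pi$.

Let $\mathcal C$ be a countable class of classifiers. Suppose that, for each $l$, the sets $\{g=l\}$, $g\in\mathcal C$, have VC dimension at most $V\ge1$. The excess risk is

$$
\mathcal E(g)=\bar Q\{g(X)\ne Y\}-\inf_{g'\in\mathcal C}\bar Q\{g'(X)\ne Y\}.
$$

### 2.2 Identifiability

Each site is identified by its own feature law. The pooled target is not.

**Example 1 (An optional test).** Label any $k+1$ points of $\mathcal X$ by $0,1,\dots,k$. The value $0$ means that a diagnostic test was not ordered, and $j\ge1$ is its result. For $b\in(0,1/k)$, let $\gamma=1-kb$ and $W_{jl}=b+\gamma I(j=l)$. In the source the classes are equally likely, $p_l(0)=1/2$ and $p_l(j)=W_{jl}/2$.

The site $(\epsilon,\pi)$ orders the test with probability $\epsilon\in(0,1)$, regardless of the label. It satisfies GCS with $h(0)=2(1-\epsilon)$ and $h(j)=2\epsilon$ for $j\ge1$.

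**Lemma 1.** *Consider Example 1 with $P$ known.*

*(i) For every $m$, the PMLE on the pooled sample converges to $\mathbb E_{\mathbb W}(\epsilon\pi)/\mathbb E_{\mathbb W}(\epsilon)$ as $T\to\infty$.*

*(ii) Let $\tilde\pi$ be a $\Pi$-valued function of one site's sample. At one of the two sites $(\epsilon,\theta^\circ\pm\mathbf d/(2k))$, we have $|\mathbb E\tilde\pi_1-\pi_1|\ge(1/k-m\epsilon)/2$.*

Pooling therefore fails whenever testing rates and prevalences are correlated. For example, equal shares of sites with $(\epsilon,\pi_1)=(0.1,0.2)$ and $(0.9,0.6)$ give the limit $0.56$, whereas $\bar\pi_1=0.4$.

### 2.3 Nonparametric setting

The information at a site is measured by $\chi(Q)=\mathbb E_Q\{v(X)v(X)^\top\}$. This is the matrix whose smallest eigenvalue Lang and Liu denote by $c_\lambda$.

**Assumption 2.** The source satisfies

(i) $u_l\ge b$ for all $l$, where $b\in(0,1/k)$.

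For some $\delta\in(0,1]$, every site satisfies

(ii) $dQ_X/dP_X\le\tilde c$;

(iii) $\lambda_{\min}\{\chi(Q)\}\ge\delta^2$;

(iv) $\lambda_{\max}\{\chi(Q)\}\le R\,\lambda_{\min}\{\chi(Q)\}$.

Conditions (i)–(iii) correspond to the bounded logits, bounded density ratio and positive $c_\lambda$ of Lang and Liu. Condition (iv) is vacuous for $k=2$. For fixed $\delta$ it follows from (iii) with $R=k/\delta^2$. It is thus a restriction only when $k\ge3$ and $\delta\to0$.

Let $\mathcal P^\star$ be the class of pairs $(P,\mathbb W)$ that satisfy Assumptions 1 and 2. Positive constants $c$ and $C$, with or without subscripts, depend only on $(k,b,\tilde c,R)$ unless stated otherwise.

In Example 1, writing $q=W\pi$,

$$
\chi=\epsilon\gamma^2\{\operatorname{diag}(q_1,\dots,q_{k-1})+q_k\mathbf 1\mathbf 1^\top\}.
$$

Consider the sites with

$$
\epsilon_0:=2k\delta^2/\gamma^2\le\epsilon\le1/2,\qquad \max_l|\pi_l-1/k|\le1/(2k). \tag{3}
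$$

They have $1/(2k)\le q_j\le3/(2k)$, so the eigenvalues of $\chi$ lie in $[\epsilon\gamma^2/(2k),\,3\epsilon\gamma^2/2]$, and $dQ_X/dP_X\le2$. Hence they satisfy Assumption 2 whenever $\tilde c\ge2$ and $R\ge3k$. By Lemma 1(ii), an average of $\Pi$-valued site estimates then has bias bounded away from zero if $m\le c\delta^{-2}$.

## 3 Classification with surrogate labels

### 3.1 The source estimator

Let $\mathcal U=\{u\in\mathbb R^k:u_l\ge b,\ \sum_lu_l=1\}$. Let $\hat u:\mathcal X\to\mathcal U$ be any estimator of $u$ that is independent of the target data, and put

$$
\varepsilon=\mathbb E_{P_X}\|\hat u(X)-u(X)\|.
$$

All expectations below are conditional on $\hat u$.

For instance, one can normalize the ratios $\hat\eta_{P,l}/\hat\pi_{P,l}$ from the deep network of Lang and Liu and project them onto $\mathcal U$. Under their composite smoothness and architecture assumptions, their Theorem 1 then gives $\varepsilon=O_p(\gamma_{n_P}\log^2n_P)$. Here $\gamma_{n_P}$ is their nonparametric rate for $n_P$ source observations.

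### 3.2 Surrogate labels

By (2), the posterior at a site is a function of the root of a score that is linear in $Q_X$. We approximate this function by a polynomial in $Q_X$, which can then be estimated without bias.

Define the barrier $\Psi(\theta)=\sum_{l\le k}\log(\theta_l+b/2)$ on the real set where all $\theta_l>-b/2$. On that set $\langle\theta,u\rangle\ge b/2$ for every $u\in\mathcal U$. The set $K=\{\Psi\ge\min_\Pi\Psi\}$ is compact and convex, and contains $\Pi$.

Fix $r_0=r_0(k,b)>0$ so small that, on

$$
U=\{\theta\in\mathbb C^{k-1}:\operatorname{dist}(\theta,K)<r_0\},
$$

the real parts of all $\langle\theta,u\rangle$ and all $\theta_l+b/2$ exceed a positive constant. Let $\mathbb B$ be the Banach space of bounded holomorphic maps $U\to\mathbb C^{k-1}$, with the supremum norm. It contains $G_0=\nabla\Psi$, which vanishes at $\theta^\circ$.

For $u\in\mathcal U$, with $v$ formed from $u$ as before, set

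$$
Z(u)=\Big(\frac{\|v\|^2}{2k},\ \ \theta\mapsto\frac{v}{\langle\theta,u\rangle}\Big)\in\mathbb C\times\mathbb B,\qquad f_{u,l}(\theta)=\frac{\theta_lu_l}{\langle\theta,u\rangle}.
$$

The product space carries the maximum norm. At a site, write $\mu=(J,G)=\mathbb E_QZ(u(X))$. Then (2) says that $G(\pi)=0$ and $\eta_{Q,l}(x)=f_{u(x),l}(\pi)$.

**Step 1: rescale the score.** The score $G$ has size $J$, which varies between sites and can be of order $\delta^2$. Let $D=\lceil4/\delta\rceil$, and define a polynomial $\psi$ of degree $D-2$ through the Fejér kernel:

$$
s\psi(s)=1-\Big(\frac{\sin D\omega}{D\sin\omega}\Big)^2,\qquad s=\sin^2\omega. \tag{4}
$$

Put $\Gamma(J,G)=\psi(J)G$. This polynomial map has degree at most $D$. It keeps the root of $G$ and brings its size to order one.

**Step 2: expand the root.** Let $\varphi(\zeta)=\log(1-\alpha\zeta)/\log(1-\alpha)$, where the constant $\alpha\in(0,1)$ is fixed in Lemma S2. For $H\in\mathbb B$, let $\vartheta(\zeta)$ be the analytic solution near $\zeta=0$ of

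$$
\{1-\varphi(\zeta)\}G_0(\vartheta)+\varphi(\zeta)H(\vartheta)=0,\qquad\vartheta(0)=\theta^\circ. \tag{5}
$$

For a bounded holomorphic $f:U\to\mathbb C$, let $A_N^f(H)$ be the sum of the Taylor coefficients of $f(\vartheta(\zeta))$ of orders $0,\dots,N$. Lemma S2 shows that it is a polynomial of degree at most $N$ in $H$. Hence $F_N^f=A_N^f\circ\Gamma$ has degree at most $ND$.

**Step 3: estimate the polynomial.** A polynomial $F$ of degree at most $M$ has a unique *polar form* $\widetilde F(z_1,\dots,z_M)$. This is the symmetric function, affine in each argument, that equals $F(z)$ when all its arguments equal $z$.

Choose $N\ge0$ with $ND\le m-1$, and let $\hat Z_{ti}=Z(\hat u(X_{ti}))$. The surrogate label of $X_{t1}$ is

$$
\hat Y_{t,l}=\operatorname{Re}\widetilde F^{\,f}_N(\hat Z_{t2},\dots,\hat Z_{tm}),\qquad f=f_{\hat u(X_{t1}),l},\quad l\in[k].
$$

Surrogate labels may lie far outside $[0,1]$. Lemma 1(ii) shows why this is needed.

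### 3.3 The proposed classifier

Let $\hat\pi$ be the Euclidean projection of $T^{-1}\sum_t\hat Y_t$ onto the simplex, and let

$$
\hat g\in\operatorname*{argmax}_{g\in\mathcal C}\ \sum_{t=1}^T\hat Y_{t,\,g(X_{t1})}.
$$

We optimize over a class because the Bayes rule of $\bar Q$ need not be a reweighting of the source posterior.

## 4 Asymptotics

### 4.1 Bias and variance of the surrogate labels

**Theorem 1.** *Fix a source and a site that satisfy Assumptions 1 and 2. There is a constant $c_*$ such that, if $\varepsilon\le c_*\delta^2$ and $ND\le m-1$, then for every $l$,*

$$
\mathbb E\big|\mathbb E(\hat Y_l\mid X_1)-\eta_{Q,l}(X_1)\big|\le C\big(e^{-cN}+\varepsilon/\delta^2\big), \tag{6}
$$

$$
\mathbb E\hat Y_l^2\le C+C\exp\Big(\frac{CN^2}{m\delta^2}-c\,m\delta^2\Big). \tag{7}
$$

The second moment stays bounded up to $N\asymp m\delta^2$. At the price of a larger variance, $N$ can be raised to order $m\delta$.

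### 4.2 Minimax rates

Define

$$
\Lambda(m,T)=\delta\sqrt{m\min(m,\log T)}.
$$

**Theorem 2.** *There is a constant $c_0$ such that the following bounds hold for all $(P,\mathbb W)\in\mathcal P^\star$.*

*(i) If $T\ge3$ and $N=\lfloor c_0\Lambda(m,T)\rfloor$, then*

$$
\mathbb E\|\hat\pi-\bar\pi\|\le C\big\{e^{-c\Lambda(m,T)}+T^{-1/2}+\varepsilon/\delta^2\big\}.
$$

*(ii) If $T\ge3V$ and $N=\lfloor c_0\Lambda(m,T/V)\rfloor$, then*

$$
\mathbb E\,\mathcal E(\hat g)\le C\big\{e^{-c\Lambda(m,T/V)}+(V/T)^{1/2}+\varepsilon/\delta^2\big\}.
$$

Let $\mathcal R_\pi$ and $\mathcal R_{\mathcal C}$ be the minimax values of these two risks over $\mathcal P^\star$, taken among all procedures that are given $P$.

**Theorem 3.** *Suppose that $\tilde c\ge2$, $R\ge3k$, $\delta\le(1-kb)/\sqrt{8k}$ and $T\ge3$. Suppose also that $\mathcal C$ realizes every labelling of some $k+1$ points. Then, for every $m\ge1$,*

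$$
\min(\mathcal R_\pi,\mathcal R_{\mathcal C})\ge c\big\{e^{-C\Lambda(m,T)}+T^{-1/2}\big\}.
$$

**Corollary 1.** *Assume the conditions of Theorem 3, fix $\mathcal C$, and let constants also depend on $V$. Either minimax risk $\mathcal R$ satisfies*

$$
c\{e^{-C\Lambda(m,T)}+T^{-1/2}\}\le\mathcal R\le C\{e^{-c\Lambda(m,T)}+T^{-1/2}\}.
$$

*Moreover:*

*(i) $\mathcal R\to0$ if and only if $T\to\infty$, $m\delta\to\infty$ and $m\delta^2\log T\to\infty$.*

*(ii) $\mathcal R\le CT^{-1/2}$ if $m\ge C\delta^{-2}\log T$, whereas $\mathcal R\ge cT^{-1/4}$ if $m\le c\delta^{-2}\log T$.*

*(iii) If $P$ and the law of $(X_{t1},\dots,X_{tm})$ are known exactly, the largest possible diameter of the identified set for $\bar\pi$ lies between $ce^{-Cm\delta}$ and $Ce^{-cm\delta}$.*

**Remark 1.** Take $m\asymp\delta^{-3/2}$ with $\delta\to0$. At a site of Example 1 with $\epsilon=\epsilon_0$, most samples then contain no test result at all. Even so, the pooled target can be learned uniformly over $\mathcal P^\star$, exactly when $\log T\gg\delta^{-1/2}$. The full reduction in site size, from $\delta^{-2}$ to $\delta^{-1}$, needs exponentially many sites. With fewer sites, the reduction is by the factor $\log T$.

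## 5 Discussion

Label shift allows every target observation to come from a different site. GCS does not, and Corollary 1 measures the difference. When the information $c_\lambda$ is fixed, the threshold for the rate $T^{-1/2}$ is of order $\log T$ observations per site, for any number of classes. Site identifiers should therefore be kept whenever GCS is invoked.

Several questions remain. We have not determined the constant in the exponent. For $k\ge3$ and $\delta\to0$, we do not know whether Assumption 2(iv) can be removed from the upper bounds. We do not claim that the source term $\varepsilon/\delta^2$ is optimal. Finally, the procedure uses the constants of Assumption 2, and we have not studied its running time or numerical performance.

## Supplementary material

### S1 Proof of Lemma 1

(i) The pooled feature law puts mass $1-\mathbb E\epsilon$ at $0$ and mass $\{W\,\mathbb E(\epsilon\pi)\}_j$ at $j$. This is the feature law of the single site $(\mathbb E\epsilon,\pi^\dagger)$, where $\pi^\dagger=\mathbb E(\epsilon\pi)/\mathbb E\epsilon$. By (2), the expected log-likelihood is stationary at $\pi^\dagger$. It is strictly concave because $W$ is invertible. The law of large numbers across sites gives the claim.

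(ii) Both sites put mass $1-\epsilon$ at $0$, so their $m$-samples are within total variation distance $m\epsilon$. The two values of $\mathbb E\tilde\pi_1$ therefore differ by at most $m\epsilon$, while the two values of $\pi_1$ differ by $1/k$. ∎

### S2 Three lemmas

Call $H\in\mathbb B$ *regular with root $\pi\in\Pi$* if

- $\|H\|\le C_1$ and $H(\pi)=0$;
- on $U\cap\mathbb R^{k-1}$, $H$ is the gradient of a real function $\ell$ with $-\nabla^2\ell\succeq c_1I$.

The constants $c_1$ and $C_1$ are those supplied by the next lemma.

**Lemma S1.** *Under Assumptions 1 and 2, $\Gamma(\mu)$ is regular with root $\pi$. The number $\rho=\sqrt J/D$ is at least $\delta^2/10$, and for every $\tau>0$,*

$$
\|w\|\le\tau\rho\quad\Longrightarrow\quad\|\Gamma(\mu+w)-\Gamma(\mu)\|\le C\tau e^{7\tau}. \tag{8}
$$

*Proof.* We have $J=\operatorname{tr}\chi/(2k)\in[\delta^2/4,1/2]$ and $4/\delta\le D\le5/\delta$. Hence $D^2J\ge4$ and $\rho\ge\delta^2/10$. By (4), $J\psi(J)\in[3/4,1]$.

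Subtracting $G(\pi)=0$ from $G(\theta)$ gives

$$
G(\theta)=-\mathbb E_Q\Big[\frac{vv^\top}{\langle\theta,u\rangle\langle\pi,u\rangle}\Big](\theta-\pi),
$$

so $\|G\|\le CJ$. For real $\theta$, $G$ is the gradient of $\mathbb E_Q\log\langle\theta,u\rangle$. The negative Hessian of this function is at least $c\chi$, and $\chi\succeq(2J/R)I$ by Assumption 2(iv). Multiplying by $\psi(J)$ proves regularity.

For (8), note that $p(s)=s\psi(s)$ has degree less than $D$ and is bounded by one on $[0,1]$. Bernstein's inequality for polynomials gives

$$
|p(z)|\le\exp\{D\operatorname{arccosh}(|z|+|1-z|)\},\qquad z\in\mathbb C.
$$

For $a>0$ and complex $y$, we have $|a+y|\le a+\operatorname{Re}y+|y|^2/(2a)$. Applying this twice, for $|z-J|\le t\sqrt J$,

$$
|z|+|1-z|\le1+\frac{|z-J|^2}{2J(1-J)}\le1+t^2.
$$

Thus $|p(z)|\le e^{\sqrt2Dt}$ on this disc.

Given $t>0$, choose $t'\in[t,4t]$ outside the interval $(\sqrt J/2,2\sqrt J)$. On the circle $|z-J|=t'\sqrt J$ we have $|z|\ge J/2$. The maximum principle applied to $\psi$ yields

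$$
J|\psi(z)|\le2e^{6Dt}\qquad\text{for }|z-J|\le t\sqrt J.
$$

Take $t=\tau/D$. For $\|w\|\le\tau\rho$, using $\rho\le J/2$,

$$
\|\Gamma(\mu+w)\|\le2e^{6\tau}\,\frac{CJ+\tau\rho}{J}\le Ce^{7\tau}.
$$

This proves (8) for $\tau\ge1$. For $\tau<1$, apply the Schwarz lemma on the ball of radius $\rho$. ∎

**Lemma S2.** *For every $\alpha\in(0,1)$, $A_N^f$ is a continuous polynomial of degree at most $N$ on $\mathbb B$. There are constants $\alpha\in(0,1)$, $r>0$ and $\beta>1$ such that, for every regular $H$ with root $\pi$,*

$$
|A_N^f(H)-f(\pi)|\le C\|f\|_\infty\beta^{-N}, \tag{9}
$$

$$
|A_N^f(H')|\le C\|f\|_\infty\max\{1,\,2\|H'-H\|/r\}^N\quad\text{for all }H'\in\mathbb B. \tag{10}
$$

*Proof.* **Polynomial structure.** The Jacobian of $G_0$ at $\theta^\circ$ is invertible. By the holomorphic implicit function theorem, the equation $G_0(\theta)+H''(\theta)=0$ has a unique solution near $\theta^\circ$ for all small $H''\in\mathbb B$. The value of $f$ at this solution is a convergent series $\sum_jP_j(H'')$, where $P_j$ is a continuous $j$-homogeneous polynomial.

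Equation (5) is the case $H''=yH$ with $y=\varphi/(1-\varphi)=O(\zeta)$. Therefore $f(\vartheta(\zeta))=\sum_jy^jP_j(H)$. The coefficient of $\zeta^i$ involves only $P_0,\dots,P_i$, which proves the first claim.

**A real path.** Put $\Phi_{z,H'}=(1-z)G_0+zH'$. For $s\in[0,1]$, the restriction of $\Phi_{s,H}$ to real arguments is the gradient of $\ell_s=(1-s)\Psi+s\ell$. This function is strongly concave, uniformly in $s$.

Let $\theta_s$ maximize $\ell_s$ over the closed real $r_0/2$-neighbourhood of $K$. The endpoints of this path are $\theta^\circ$ and $\pi$. For $s<1$, the inequalities $\ell_s(\theta_s)\ge\ell_s(\pi)$ and $\ell(\theta_s)\le\ell(\pi)$ force $\Psi(\theta_s)\ge\Psi(\pi)$. Hence $\theta_s\in K$ for all $s$, and so $\Phi_{s,H}(\theta_s)=0$. Strong concavity gives

$$
\|\theta_s-\theta_{s'}\|\le C\|\Phi_{s,H}(\theta_{s'})\|\le C|s-s'|.
$$

**Complex continuation.** Let $M_s$ be the Jacobian of $\Phi_{s,H}$ at $\theta_s$, so that $\|M_s^{-1}\|\le C$. Suppose that $|z-s|<r$ and $\|H'-H\|<r$, where $r\le1$. Then $\|\Phi_{z,H'}-\Phi_{s,H}\|\le Cr$. Consider the map

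$$
\theta\mapsto\theta-M_s^{-1}\Phi_{z,H'}(\theta)
$$

on the closed complex ball of radius $r_1\le r_0/2$ around $\theta_s$. By Cauchy's estimates, its derivative has norm at most $C(r_1+r)$. It moves the centre by at most $Cr$.

Choose $r_1$ small, and then $r$ much smaller. The map is then a $1/2$-contraction of the ball. Hence $\Phi_{z,H'}$ has exactly one zero in the ball. This zero lies within $Cr$ of $\theta_s$, and is holomorphic in $z$ as a uniform limit of the iterates.

If $z$ is within $r$ of both $s$ and $s'$, then $\|\theta_s-\theta_{s'}\|\le Cr$. The two zeros then lie in the same ball and coincide. We obtain a map $\Theta(z,H')\in U$ that is holomorphic on $\{z:\operatorname{dist}(z,[0,1])<r\}$, with $\Theta(0,H')=\theta^\circ$ and $\Theta(1,H)=\pi$.

**Summation.** Choose $\alpha$ with $3/|\log(1-\alpha)|<r$, and let $\beta=(1+\alpha)/(2\alpha)>1$. For $|\zeta|\le\beta$, the number $1-\alpha\zeta$ has positive real part and modulus in $[(1-\alpha)/2,2]$. Its logarithm is therefore within distance $3$ of $[\log(1-\alpha),0]$. So $\varphi(\zeta)$ is within $r$ of $[0,1]$.

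It follows that, for $\|H'-H\|<r$, the function $f(\Theta(\varphi(\zeta),H'))$ continues the series of Step 2 to $|\zeta|\le\beta$. Its $i$-th Taylor coefficient is at most $\|f\|_\infty\beta^{-i}$ in modulus. Since $\varphi(1)=1$, this proves (9). It also proves (10) when $\|H'-H\|\le r/2$.

For the remaining $H'$, restrict $A_N^f$ to the complex line through $H$ and $H'$. A polynomial of degree at most $N$ that is bounded by $B$ on the unit disc is bounded by $B|z|^N$ outside it, which gives (10). ∎

**Lemma S3.** *Let $F$ be a continuous polynomial of degree at most $M\ge1$ on a complex Banach space. Let $Z_1,\dots,Z_M$ be bounded and i.i.d., with mean $\nu$ and $\mathbb E\|Z_1-\nu\|^2\le\sigma^2$, where $\sigma>0$. Put $F^*(t)=\sup_{\|w\|\le t}|F(\nu+w)|$. Then $\mathbb E\widetilde F(Z_1,\dots,Z_M)=F(\nu)$, and*

$$
\mathbb E|\widetilde F(Z_1,\dots,Z_M)|^2\le\sum_{j=0}^Me^{-2j}\,F^*\big(e^2\sigma\sqrt{j/M}\big)^2 .
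$$

*Proof.* Write $F(\nu+w)=\sum_jB_j(w,\dots,w)$, with $B_j$ symmetric and $j$-linear. By uniqueness of the polar form,

$$
\widetilde F(Z_1,\dots,Z_M)=\sum_j\binom Mj^{-1}\sum_{|I|=j}B_j\big((Z_i-\nu)_{i\in I}\big).
$$

Terms with different index sets $I$ are orthogonal, and those with $I\neq\emptyset$ have mean zero. The mean is therefore $F(\nu)$, and the second moment is at most $\sum_j\binom Mj^{-1}\|B_j\|^2\sigma^{2j}$.

The polarization inequality states that

$$
\|B_j\|\le\frac{j^j}{j!}\sup_{\|w\|\le1}|B_j(w,\dots,w)|
$$

(Dineen, 1999). Together with Cauchy's estimate, it gives $\|B_j\|\le e^jF^*(t)t^{-j}$ for all $t>0$. For $j\ge1$, use $\binom Mj^{-1}\le(j/M)^j$ and take $t=e^2\sigma\sqrt{j/M}$. ∎

### S3 Proof of Theorem 1

For $N=0$ the surrogate label is bounded and both claims are immediate. Assume $N\ge1$, so that $M=m-1\ge m/2$.

Condition on $X_1$. Then $f=f_{\hat u(X_1),l}$ is fixed and $\|f\|_\infty\le C$. Write $F=F_N^f$. By (8) and (10),

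$$
|F(\mu+w)|\le C\max\{1,C\tau e^{7\tau}\}^N\qquad\text{for }\|w\|\le\tau\rho .
$$

The right side is at most $Ce^{CN\tau}$ for every $\tau$. There is also a constant $\tau_0>0$ such that it is at most $C$ for $\tau\le2\tau_0$.

**Bias.** Let $\nu=\mathbb E_QZ(\hat u(X))$. The map $Z$ is Lipschitz on $\mathcal U$, so Assumption 2(ii) gives $\|\nu-\mu\|\le C\varepsilon$. Since $\rho\ge\delta^2/10$, this is at most $\tau_0\rho$ when $c_*$ is small. The Schwarz lemma on the ball of radius $2\tau_0\rho$ around $\mu$ gives

$$
|F(\nu)-F(\mu)|\le C\varepsilon/\delta^2 .
$$

We also have:

- $\mathbb E(\hat Y_l\mid X_1)=\operatorname{Re}F(\nu)$, by Lemma S3;
- $|F(\mu)-f(\pi)|\le C\beta^{-N}$, by (9);
- $|f(\pi)-\eta_{Q,l}(X_1)|\le C\|\hat u(X_1)-u(X_1)\|$, by (2).

Combining these bounds and averaging over $X_1$ proves (6).

**Second moment.** Since $\|Z(u)\|\le C\|v\|$, we have

$$
\mathbb E\|\hat Z_2-\nu\|^2\le C(J+\varepsilon)\le CJ .
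$$

Apply Lemma S3 with $\sigma^2=CJ$, and put $\kappa=m\delta^2$. The radius in the $j$-th term is $\tau_j\rho$, where $\tau_j\le CD\sqrt{j/M}\le C\sqrt{j/\kappa}$.

If $j\le c\kappa$, then $\tau_j\le\tau_0$, and so $F^*(\tau_j\rho)\le C$. If $j>c\kappa$, then $\tau_j+\tau_0\le C\sqrt{j/\kappa}$, and

$$
F^*(\tau_j\rho)^2\le C\exp\big(CN\sqrt{j/\kappa}\big)\le C\exp\big(j+CN^2/\kappa\big).
$$

Summing against $e^{-2j}$ gives $C+C\exp(CN^2/\kappa-c\kappa)$, which is (7). ∎

### S4 Proof of Theorem 2

Both losses are bounded, so we may assume $\varepsilon\le c_*\delta^2$. Put $S=T$ in part (i) and $S=T/V$ in part (ii). Write $\Lambda=\Lambda(m,S)$ and $\kappa=m\delta^2$.

We have $ND\le5c_0m$, and $N=0$ when $m=1$. So $ND\le m-1$ provided $c_0\le1/10$. Let $B$ and $L_2$ denote the right sides of (6) and (7). Then $B\le C(e^{-c\Lambda}+\varepsilon/\delta^2)$.

Next, $N^2/\kappa\le c_0^2\log S$. Take $c_0$ small and distinguish two cases.

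- If $\kappa\ge\log S$, the exponent in (7) is nonpositive, so $L_2\le C$.
- If $\kappa<\log S$, then $L_2\le CS^{1/2}$ and $\Lambda\le\log S$. Hence $\sqrt{L_2/S}\le CS^{-1/4}\le Ce^{-\Lambda/4}$.

In both cases,

$$
\sqrt{L_2/S}\le C\big(e^{-c\Lambda}+S^{-1/2}\big). \tag{11}
$$

The pairs $(X_{t1},\hat Y_t)$ are i.i.d. By (6), $|\mathbb E\hat Y_{t,l}-\bar\pi_l|\le B$. Projection onto the simplex does not increase the error, so (11) proves (i).

For (ii), let $\hat a(g)=T^{-1}\sum_t\hat Y_{t,g(X_{t1})}$. By (6),

$$
|\mathbb E\hat a(g)-\bar Q\{g(X)=Y\}|\le kB\qquad\text{for every }g.
$$

For i.i.d. pairs $(X_t,\xi_t)$ and a class of sets $A$ of VC dimension at most $V$, the standard maximal inequality is

$$
\mathbb E\sup_A\Big|\frac1T\sum_t\xi_tI(X_t\in A)-\mathbb E\{\xi I(X\in A)\}\Big|\le C\sqrt{V\,\mathbb E\xi^2/T}
$$

(van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Apply it with $\xi_t=\hat Y_{t,l}$ for each $l$. Since $\hat g$ maximizes $\hat a$, we obtain $\mathbb E\,\mathcal E(\hat g)\le2kB+C\sqrt{L_2/S}$. Now use (11). ∎

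### S5 Proof of Theorem 3

Place Example 1 on the $k+1$ points that $\mathcal C$ labels freely. Then $\mathcal E$ is the excess over the Bayes risk. The condition on $\delta$ gives $\epsilon_0\le1/4$.

**A family of sites.** For $s\in[0,1/4]$ and a sign $\sigma\in\{-1,1\}$, let $Q^{\sigma,s}$ be the site with

$$
\epsilon(s)=(1-s)\epsilon_0+s,\qquad \pi=\theta^\circ+\frac{\sigma\,\varrho(s)}{2k}\,\mathbf d,\qquad \varrho(s)=\frac{(1-s)\epsilon_0}{\epsilon(s)}.
$$

These sites satisfy (3). Their feature laws are affine in $s$:

$$
Q_X^{\sigma,s}=(1-s)Q_X^{\sigma,0}+s\,\mathrm{Unif}\{1,\dots,k\}.
$$

Consequently, given $\sigma$, a site's sample can be generated from a $\mathrm{Binomial}(m,s)$ count by a kernel that does not depend on $s$.

**Moment matching.** Set

$$
L=\min(m,\log T)\ge1,\qquad s_0=\frac L{4m},\qquad n=\lceil4L\rceil,\qquad a=\frac{\epsilon_0}{1-\epsilon_0}.
$$

Then $\varrho(s)=(1+a)\dfrac a{a+s}-a$. We use two classical facts.

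- Chebyshev's formula (Achieser, 1956): for $A>1$, the best uniform approximation of $1/(A-t)$ on $[-1,1]$ by polynomials of degree $n$ has error $(A-\sqrt{A^2-1})^n/(A^2-1)$.
- Duality (Lepski et al., 1999; Cai and Low, 2011): for a continuous function on a compact interval, there are two probability measures with the same first $n$ moments whose integrals of the function differ by twice its best degree-$n$ approximation error.

Put $y=a/s_0$, $A=1+2y$ and $t=1-2s/s_0$, so that $a/(a+s)=(A-1)/(A-t)$. We obtain measures $\varpi_0,\varpi_1$ on $[0,s_0]$ with $n$ matching moments and

$$
\Delta:=\int\varrho\,d(\varpi_0-\varpi_1)\ge\frac{e^{-n\operatorname{arccosh}(1+2y)}}{1+y}\ge e^{-2(n+1)\sqrt y}\ge e^{-24\sqrt{amL}}\ge e^{-C\Lambda(m,T)} .
$$

Here we used $\operatorname{arccosh}(1+2y)\le2\sqrt y$, $1+y\le e^{2\sqrt y}$, $n+1\le6L$ and $a\le C\delta^2$.

**Two populations.** Under $\mathbb W_+$, draw $\sigma$ uniformly. Then draw $s$ from $\varpi_0$ if $\sigma=1$, and from $\varpi_1$ otherwise. Under $\mathbb W_-$, interchange $\varpi_0$ and $\varpi_1$.

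The binomial probabilities have the expansion

$$
\Pr\{\mathrm{Binomial}(m,s)=j\}=\sum_{i=j}^m(-1)^{i-j}\binom mi\binom ij s^i .
$$

The total variation distance between the two laws of one site's sample is thus at most

$$
\sum_{n<i\le m}\binom mi(2s_0)^i\le\sum_{n<i\le m}\Big(\frac{eL}{2i}\Big)^i\le\sum_{n<i\le m}e^{-i}.
$$

The sum is empty if $L=m$, and is at most $T^{-4}$ otherwise. The distance between the laws of the full data is therefore at most $T^{-3}<1/2$.

**Separation.** Under $\mathbb W_\pm$ we have $\bar\pi=\theta^\circ\pm\Delta\mathbf d/(4k)$. Also, $\{1-\epsilon(s)\}\varrho(s)=\varrho(s)-(1-s)\epsilon_0$, and the first moments of $\varpi_0$ and $\varpi_1$ agree. Hence

$$
\bar Q_\pm(X=0,Y=l)=\frac{1-\mathbb E\epsilon}{k}\pm\frac{\Delta}{4k}\,\mathbf d_l .
$$

At $X=0$, every label other than $1$ costs at least $\Delta/(4k)$ under $\mathbb W_+$. Every label other than $2$ costs at least as much under $\mathbb W_-$. Le Cam's two-point inequality now bounds both minimax risks below by $c\Delta$.

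**The term $T^{-1/2}$.** Take instead $s=0$ and $\Pr(\sigma=1)=(1\pm t_0)/2$, where $t_0=1/(4\sqrt T)$. The Kullback–Leibler divergence between the laws of the data is at most $3Tt_0^2=3/16$, so their total variation distance is below $1/2$.

The class proportions are $\theta^\circ\pm t_0\mathbf d/(2k)$, and $\bar Q_\pm(X=0,Y=l)=(1-\epsilon_0)\bar\pi_l$. The same two-point argument gives the lower bound $cT^{-1/2}$ for both risks. ∎

### S6 Proof of Corollary 1

Combine Theorem 3 with Theorem 2 for $\varepsilon=0$. If $T\ge\max(9,V^2)$, then $T\ge3V$ and $\Lambda(m,T/V)\ge\Lambda(m,T)/\sqrt2$. Smaller values of $T$ are absorbed into the constants.

Parts (i) and (ii) follow from $\Lambda(m,T)=\min\{m\delta,\sqrt{m\delta^2\log T}\}$.

For (iii), the construction in S5 with $L=m$ gives two populations with identical observable laws. Their class proportions differ by at least $ce^{-Cm\delta}$. Conversely, take $\hat u=u$ and $N=\lfloor(m-1)/D\rfloor\ge m\delta/5-2$. The vector $\mathbb E\hat Y_t$ is determined by $P$ and the observable law. By (6), it lies within $Ce^{-cm\delta}$ of $\bar\pi$. ∎
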